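\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsfonts,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\allowdisplaybreaks

\title{The Cost of Two-Round Private Set Union \\ under Client Drop-Outs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace*{-1.5cm}

\begin{abstract}
We study information theoretic private set union (PSU) in the two-round model of secure aggregation: $C$ clients upload masked inputs, the server announces who survived, and the survivors help it unmask the result. Sums can be computed in this model at rates that do not depend on $C$. We prove that unions cannot. When any number of clients may drop out in either round, the optimal upload of a client over the two rounds is $\Theta(\log C)$ bits per element. The converse holds for arbitrary nonlinear schemes, arbitrary common randomness and joint coding over arbitrarily many elements, with vanishing error and leakage and without collusion. In the same setting, for a universe of size $K$, a union of size at most $m$ and error probability $\epsilon\le 1/10$, the optimal upload is $\Theta(m\log(K/m)+m\log\min\{C,m/\epsilon\})$ bits. We then characterize all symmetric rules on finite alphabets that can be aggregated at bounded rates in this setting: they are exactly the functions of the number of survivors and of a sum in a fixed finite abelian group. We also show that the maximum or the median of numbers with $\ell=O(C^{1/3})$ levels requires $\Omega(\ell)$ bits, which is exponential in the input length, even with constant error. The converses rest on one inequality, which says that the second round must carry the information that the rule erases, unless the first round is long. We do not determine the optimal first-round rate by itself.
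\end{abstract}

\section{Introduction}
In federated learning, a server trains a model on data that remains with the clients. Secure aggregation lets the server learn the sum of the clients' updates and nothing else \cite{SecAgg}. Since clients may drop out, the protocol has two stages. The clients first upload masked inputs, and those who survive then help the server remove the masks from the sum. Zhao and Sun determined the optimal rates of this problem \cite{ZS}. If $U$ clients answer in the second round and $T<U$ collude with the server, each client sends one symbol in the first round and $1/(U-T)$ symbols in the second round per input symbol. Neither rate grows with the number of clients. Further fundamental limits for sums are given in \cite{ZWC,YZWT}.

Federated submodel learning (FSL) needs a second kind of aggregate. Each of $C$ clients is interested in a few of $K$ submodels, and the server must first learn the union of the desired index sets \cite{FSL}. Wang and Ulukus \cite{WU} gave an information theoretic scheme for this private set union (PSU) problem, which is exact and tolerates any number of drop-outs. It computes a randomly scaled count of the clients that want each submodel, as in the classical protocol of Feige, Kilian and Naor \cite{FKN}. The counts must not wrap around, so the field has more than $C$ elements. Thus, about $\log C$ bits are sent for each bit of the union. It is natural to ask whether a better code, in particular one that encodes many submodels jointly, can make the union as cheap as a sum.

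The known converses do not answer this question. For two clients, the rate $\log 3$ is optimal under perfect security, even with block coding \cite{DPP}. For many clients, there has been recent progress on a \emph{single} instance in the one-round model without drop-outs. Holmgren and Wu \cite{HW} showed that a symmetric Boolean function can be computed with messages of bounded length if and only if it has bounded period. Ball, Crawford-Kahrl, Podolskii and Prior \cite{BCPP} showed that a perfectly secure OR needs $(1-o(1))\log C$ bits per client. Both proofs count the symbols of a small message alphabet. Applied to PSU, they give at most about $\log C$ bits for the whole message, which places no constraint on the rate per element as $K\to\infty$. They also require zero or extremely small error.

In this paper, we show that the factor $\log C$ cannot be amortized in the two-round model with drop-outs. If up to $D$ clients may drop out in the first round and any $U$ second-round answers must suffice, then the rates of the two rounds satisfy $R_1+UR_2\ge\frac13\log(D+1)$ (Theorem~\ref{thm:rate}). For unrestricted drop-outs, we determine the optimal cost up to an absolute constant, jointly in the number of clients, the universe size, the union size and the error probability (Theorem~\ref{thm:finite}). In that setting we also show that the maximum and the median essentially require a unary encoding when there are many clients (Theorem~\ref{thm:max}). Finally, we show that the only symmetric rules with bounded rates are functions of a sum in a finite abelian group (Theorem~\ref{thm:dich}). This is a counterpart of the classification in \cite{HW} for communication rates.

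The converse starts from the observation that a second-round answer does not depend on the inputs of the other clients. Therefore, it would also unmask the uploads that they \emph{could have} sent. By replacing the uploads one at a time, we run the aggregation backwards and extract from one answer all the information that the rule has erased. This resembles the serial encoding argument for reversible and quantum automata \cite{ANTV}. The difficulty is that privacy says nothing about unsent uploads, which may reveal the inputs by themselves. We use the drop-outs to overcome this. A few unsent uploads contain only a few bits, a fact also exploited in the Ne\v{c}iporuk-type bounds of \cite{BHILM}. By the superadditivity of mutual information, as in \cite{BJKS}, they say little about most of the groups of clients that might survive alongside them.

Our bounds use the second round in an essential way. They do not imply the one-round bounds of \cite{HW,BCPP}, and they leave the amortized cost of PSU without drop-outs open.

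\section{Problem Formulation}
All logarithms are base $2$, $h$ is the binary entropy function, and $[n]=\{1,\dots,n\}$.

\subsection{Two-Round Private Aggregation}
There are $C$ clients and one server. Client $i$ holds an input $x_i$ from a finite set $\cX$. A \emph{rule} $f$ assigns a value to every nonempty tuple of inputs, and this value does not depend on their order. The clients share a finite random variable $\cR$ that is independent of the inputs. The server may hold a function $\cR_0$ of $\cR$. There is no limit on the size of either. Private coins can be included in $\cR$ and $\cR_0$, so we take all encoders and decoders to be deterministic.

Fix $1\le D\le C-1$ and $1\le U\le C-D$. In the first round, client $i$ uploads $M_i$. The server then announces the set $S\subseteq[C]$ of survivors, which may be any set with $|S|\ge C-D$. In the second round, each $i\in S$ sends an answer $Y_i^S$. The messages are
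\begin{align}
M_i=\phi_i(x_i,\cR),\qquad Y_i^S=\psi_i^S(x_i,\cR),
\end{align}
and they take at most $2^{L_1}$ and $2^{L_2}$ values, respectively. Further clients may drop out in the second round, and any $U$ answers must suffice. That is, for every $S$ and every $S'\subseteq S$ with $|S'|=U$, there is a decoder such that, for all inputs,
\begin{align}\label{eq:rel}
\text{[reliability]}\qquad \Pr\big[\mathrm{Dec}_{S,S'}(\cR_0,M_S,Y^S_{S'})\ne f(x_S)\big]\le\epsilon .
\end{align}
The server should learn nothing else, even if the missing uploads arrive late. For every $S$ and every joint distribution of the inputs,
\begin{align}\label{eq:priv}
\text{[privacy]}\qquad I\big(X_{[C]};\cR_0,M_{[C]},Y^S_S\,\big|\,f(X_S)\big)\le\delta .
\end{align}
A scheme is \emph{perfect} if $\epsilon=\delta=0$.

For $U=C-D$, this is the model of \cite{ZS} without collusion and with a general rule in place of the sum. We refer to the case $D=C-1$, $U=1$ as \emph{unrestricted drop-outs}. Our converses remain true if privacy against colluding clients is also required. Our achievable schemes are private against the server alone.

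We call a scheme \emph{independently masked} if there is a function $\Theta$ of $\cR$, which determines $\cR_0$, with the following two properties. Given $\Theta$, the random maps $\phi_1(\cdot,\cR),\dots,\phi_C(\cdot,\cR)$ are independent. Given $\Theta$, the distribution of $\phi_i(x,\cR)$ does not depend on $x$. We assume this structure only where we say so explicitly.

\subsection{PSU and Communication Rates}
In PSU, the inputs are subsets of $[K]$ and $f$ is their union. In \emph{$m$-sparse PSU}, the constraints \eqref{eq:rel} and \eqref{eq:priv} are imposed only on inputs with $|\bigcup_{i\in[C]}x_i|\le m$. In FSL, $m$ is a bound on the number of submodels updated in one round.

Any rule on a finite alphabet $\cA$ can be applied coordinate-wise on $\cX=\cA^K$. A rate pair $(R_1,R_2)$ is \emph{achievable} for this rule if, with $C,D,U$ fixed, there is a sequence of schemes with $K\to\infty$ such that
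\begin{align}
\limsup \frac{L_1}{K}\le R_1,\qquad \limsup\frac{L_2}{K}\le R_2,\qquad \epsilon\to0,\qquad \frac{\delta}{K}\to0 .
\end{align}
PSU is the coordinate-wise maximum on $\cA=\{0,1\}$.

\section{Main Results}

\begin{theorem}\label{thm:rate}
Every achievable rate pair for PSU satisfies
\begin{align}\label{eq:main}
R_1+UR_2\ge\frac13\log(D+1)\qquad\text{and}\qquad UR_2\ge\frac13\log\frac{D+1}{R_1}-2 .
\end{align}
Rate pairs achieved by independently masked schemes satisfy $UR_2\ge\log(D+2)$. For every prime $q>C$, the pair $R_1=UR_2=\log q$ is achieved by perfect, independently masked schemes. In particular, if $D\ge C^\gamma$ for a constant $\gamma>0$, the optimal value of $R_1+UR_2$ is $\Theta(\log C)$.
\end{theorem}

\begin{theorem}\label{thm:finite}
Consider $m$-sparse PSU with unrestricted drop-outs, where $C\ge2$, $1\le m\le K$, $0\le\epsilon\le1/10$ and $0\le\delta\le m$. The minimum of $L_1+L_2$ is
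\begin{align}
\Theta\Big(m\log\frac Km+m\log\min\Big\{C,\frac m\epsilon\Big\}\Big),
\end{align}
where $m/0=\infty$ and the implied constants are absolute. The upper bound is achieved with $\delta=0$.
\end{theorem}

\begin{theorem}\label{thm:max}
Consider the maximum or the (lower) median on $\{0,1,\dots,\ell\}$, $\ell\ge1$, with unrestricted drop-outs and $C\ge3$.
\begin{enumerate}
\item For a single coordinate, every scheme with $\epsilon\le1/10$ and $\delta\le\log(\ell+1)$ has $L_1+L_2=\Omega(\min\{\ell,C^{1/3}\})$. For the maximum, $O(\ell)$ bits suffice with $\epsilon=1/10$ and $\delta=0$.
\item If $\ell\le C^{1/4}$, every achievable rate pair has $R_1+R_2=\Omega(\ell\log C)$. For the maximum, this order is achieved by perfect schemes.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:dich}
Let $f$ be a rule on a finite alphabet $\cA$, and let $\rho_f(C)$ be the infimum of $R_1+R_2$ over the achievable rate pairs with $C$ clients and unrestricted drop-outs. Then, $\sup_C\rho_f(C)<\infty$ if and only if there are a finite abelian group $G$, a map $\sigma:\cA\to G$ and functions $F_1,F_2,\dots$ on $G$ such that
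\begin{align}\label{eq:group}
f(x_1,\dots,x_n)=F_n\big(\sigma(x_1)+\dots+\sigma(x_n)\big)\qquad\text{for all } n\ge1 \text{ and } x\in\cA^n .
\end{align}
In that case, bounded rates are achieved by perfect schemes.
\end{theorem}

\begin{remark}
By \eqref{eq:main}, keeping $UR_2$ bounded, as is possible for sums, forces $R_1=\Omega(D)$. Some dependence on $R_1$ is unavoidable. Every function has a one-round private protocol \cite{FKN}. The clients can run one such protocol for every set $S$, to compute the union over $S$ under a fresh one-time pad, and release a single pad in the second round. This gives $UR_2=1$ with a very large $R_1$.
\end{remark}

\begin{remark}\label{rem:exact}
The second-round rate is determined exactly in two cases. First, with unrestricted drop-outs and $C+1$ prime, the optimal $R_2$ of independently masked schemes is $\log(C+1)$. Second, suppose that $U=1$ and that the allowed sets $S$ are those with $1\le|S|\le w$, for a fixed $w\ge2$. Then, every scheme satisfies $R_2\ge\log(w+1)-w^2R_1/\lfloor C/w\rfloor$; see Section~\ref{sec:rates}. If $w+1$ is prime, $R_1=R_2=\log(w+1)$ is achievable. Thus, the optimal $R_2$ among all schemes with $R_1=o(C)$ tends to $\log(w+1)$ as $C\to\infty$.
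\end{remark}

\begin{remark}
In \cite{WU}, a database first sends a message to a relaying client, and inter-client privacy requires that this client learn nothing from it. Such feedback to a single helper does not affect our converses. Let $U=1$, and replace the answer of client $i$ by a conversation with the server that has at most $2^{L_2}$ possible transcripts. The server may use private coins. Suppose that the distribution of the transcript given $(\cR,x_S)$ depends only on $(\cR,x_i)$ and $S$. Then, client $i$ can sample the transcript alone and send it. Given the transcript and $(\cR_0,M_S)$, the coins of the server are independent of $\cR$ and the inputs. Hence, the server can resample them and decode with the same error probability.
\end{remark}

\section{Examples for the Steps of the Converse}
We illustrate the two steps of the converse for $K=1$, $U=1$ and perfect schemes.

\begin{example}\label{ex:one}
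\textbf{One answer unmasks two unions:} Let clients $1$ and $2$ survive, and let $Y$ be the answer of client $1$. Take $(X_1,X_2)$ uniform on $\{00,01,11\}$. The uploads $M_1,M_2$ reveal nothing, while together with $Y$ they reveal the union, which equals $X_2$. Thus, $Y$ supplies $h(1/3)$ bits. Now, we also disclose $\phi_2(0,\cR)$, the upload of client $2$ for an empty set. Decoding with this upload and the same $Y$ gives $X_1$. If the disclosed upload does not help without $Y$, then $Y$ supplies a further $H(X_1|X_2)=2/3$ bits. The total is $\log3$. For the sum modulo $2$ there is no second gain, because the sum and $X_2$ determine $X_1$.
\end{example}

\begin{example}\label{ex:two}
\textbf{An unsent upload may leak:} Take any scheme and two fresh uniform bits $s,t$. Let client $1$ append $x_1\oplus s$ to its upload, and let client $2$ append $t\oplus sx_2$. The appended pair is uniform for all inputs, so the scheme is still private. However, the two versions of the upload of client $2$ reveal $s$, and hence $x_1$. The assumption in Example~\ref{ex:one} fails for this pair of clients. Since the unsent upload has only $L_1$ bits, it can expose the inputs of only about $L_1$ other clients. With enough drop-outs, we can let a different client survive together with client $2$.
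\end{example}

\section{General Converse}

\subsection{The Main Inequality}
A \emph{test plan} for a rule $f$ on $\cX$ consists of:
\begin{itemize}
\item a fixed \emph{background} $z\in\cX^b$, with $b\ge C-D-1$;
\item a random \emph{window} $(X_1,\dots,X_w)\in\cX^w$ with an arbitrary distribution, where $w\ge1$ and $b+w\le C$;
\item a set $\cT\subseteq\cX$, \emph{cuts} $w\ge j_1\ge\dots\ge j_r\ge1$, and fixed \emph{suffixes} $e_s\in\cT^{w-j_s}$ for $s\in[r]$.
\end{itemize}
Test $s$ replaces the inputs after its cut by its suffix. Its outcome, and the data that precede it, are
\begin{align}
Z_s=f(z,X_1,\dots,X_{j_s},e_s),\qquad V_s=(Z_1,\dots,Z_{s-1},X_{j_s+1},\dots,X_w).
\end{align}
Let $B_s$ be an upper bound on the number of values that $Z_s$ can take once $V_s$ is fixed.

\begin{theorem}\label{thm:gen}
Consider a scheme for $f$ with $\epsilon\le1/2$, and suppose that $f$ takes at most $N$ values on $\cX^C$. For every test plan,
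\begin{align}\label{eq:gen}
UL_2+r\,\frac{\delta+\log N+|\cT|(w-1)L_1}{\lfloor (C-b)/w\rfloor}\ \ge\ \sum_{s=1}^r\big(H(Z_s|V_s)-h(\epsilon)-\epsilon\log B_s\big).
\end{align}
For independently masked schemes, the second term on the left can be omitted.
\end{theorem}

\begin{Proof}
Give the inputs $z$ to a fixed set of $b$ background clients. A \emph{placement} is an injection $\pi$ from $[w]$ to the other $C-b$ clients. For a fixed placement, give $X_j$ to client $\pi(j)$, independently of $\cR$. Let $S$ consist of the background clients and $\pi([w])$. This set is allowed, since $b+w\ge C-D$. As $b\ge U-1$, we may let $Y$ consist of the answers of client $\pi(1)$ and of $U-1$ background clients. Define
\begin{align}
Q=(\cR_0,M_S),\qquad E_s=\big(\phi_{\pi(j)}(a,\cR):\ j>j_s,\ a\in\cT\big),\qquad O_s=(Q,E_s,V_s).
\end{align}

\paragraph{The same answers decode every test:} From $Q$ and $E_s$, we can assemble the uploads for the input $(z,X_1,\dots,X_{j_s},e_s)$. Since $j_s\ge1$, the clients who answered have the same inputs as before, so $Y$ is also their answer for this input. By \eqref{eq:rel}, a function of $(Y,O_s)$ equals $Z_s$ with probability at least $1-\epsilon$. As $O_s$ contains $V_s$, Fano's inequality gives
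\begin{align}\label{eq:fano}
H(Z_s|Y,O_s)\le h(\epsilon)+\epsilon\log B_s .
\end{align}
The cuts do not increase, so $O_{s+1}$ determines $(O_s,Z_s)$. Hence, $H(Y|O_{s+1})\le H(Y|O_s)-I(Y;Z_s|O_s)$. Summing over $s$ and using \eqref{eq:fano}, we obtain
\begin{align}
UL_2\ge H(Y)&\ge\sum_{s=1}^r I(Y;Z_s|O_s)\notag\\
&\ge\sum_{s=1}^r\big(H(Z_s|V_s)-\Delta_s(\pi)-h(\epsilon)-\epsilon\log B_s\big),\label{eq:chain}
\end{align}
where $\Delta_s(\pi)=I(Z_s;Q,E_s|V_s)$ is the information about test $s$ that is available without $Y$.

\paragraph{Most placements leak little:} Fix $s$, and put $j=j_s$ and $g=\lfloor(C-b)/w\rfloor$. Outside the background, choose an ordered \emph{tail} of $w-j$ clients and $g$ ordered \emph{heads} of $j$ clients each, all disjoint. This is possible because $gj+(w-j)\le gw$. Head $a$ followed by the tail is a placement $\pi_a$.

We define one input distribution for all $C$ clients. Draw $V$ with the distribution of $V_s$, and give the tail the inputs specified in $V$. Given $V$, draw the inputs of the $g$ heads independently, each from the conditional distribution of $(X_1,\dots,X_j)$ given $V_s=V$. The background holds $z$, and any remaining clients hold a fixed input. Let $X^*$ be the resulting vector of $C$ inputs, and let $Q^*=(\cR_0,M_{[C]})$. By \eqref{eq:priv} for $S=[C]$,
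\begin{align}\label{eq:first}
I(X^*;Q^*)\le H(f(X^*))+I(X^*;Q^*|f(X^*))\le\log N+\delta .
\end{align}
Since $V-X^*-Q^*$ is a Markov chain, $I(X^*;Q^*|V)$ obeys the same bound.

Let $Z^a$ be the outcome of test $s$ for head $a$, and let $Q^a$ be the part of $Q^*$ that plays the role of $Q$ for $\pi_a$. All $g$ placements have the same tail, and hence the same $E_s$. The tuple $(Z^a,Q^a,E_s,V)$ has the distribution of $(Z_s,Q,E_s,V_s)$ under $\pi_a$. Moreover, $Z^1,\dots,Z^g$ are functions of $X^*$ and are independent given $V$. Therefore,
\begin{align}
\sum_{a=1}^g\Delta_s(\pi_a)&\le\sum_{a=1}^g I(Z^a;Q^*,E_s|V)\\
&\le I(Z^1,\dots,Z^g;Q^*,E_s|V)\\
&\le I(X^*;Q^*|V)+H(E_s)\\
&\le\delta+\log N+|\cT|(w-1)L_1 .
\end{align}
If the tail and the heads are chosen uniformly at random, then each $\pi_a$ is a uniformly random placement. Thus, the average of $\Delta_s(\pi)$ over all placements is at most $(\delta+\log N+|\cT|(w-1)L_1)/g$. Averaging \eqref{eq:chain} over $\pi$ proves \eqref{eq:gen}.

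\paragraph{Independent masks:} In this case, the conditional distribution of $(\Theta,Q,E_s)$ given the window does not depend on $X_1,\dots,X_{j_s}$. The other window inputs are part of $V_s$. Hence, $\Delta_s(\pi)=0$ in \eqref{eq:chain}.
\end{Proof}

We also use an elementary bound on the first round. Suppose that, with all other inputs fixed, a surviving client who does not answer can make $f$ take $J$ different values. For each value of $\cR$, the decoder has at most $2^{L_1}$ possible outputs. Choosing uniformly among $J$ such inputs shows that
\begin{align}\label{eq:cut}
L_1\ge\log J+\log(1-\epsilon).
\end{align}
For $J\ge2$ and $\epsilon\le1/10$, this gives $L_1\ge0.8\log J$.

\subsection{Converse for Theorem~\ref{thm:rate}}\label{sec:rates}
We treat the maximum on $\{0,\dots,\ell\}$; PSU is the case $\ell=1$. Put $n=D+1$ and let $1\le w\le n$. Use an all-zero background with $b=C-n$, the cuts $w,w-1,\dots,1$, and all-zero suffixes. Choose a window with $X_1\le X_2\le\dots\le X_w$ in every coordinate. We call this a \emph{nested plan}. The test at cut $j$ has the outcome $X_j$, and it is preceded by $X_{j+1},\dots,X_w$. Hence,
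\begin{align}\label{eq:nested}
\sum_s H(Z_s|V_s)=H(X_1,\dots,X_w).
\end{align}

In each coordinate, independently, choose uniformly among the $\binom{w+\ell}{\ell}$ nondecreasing sequences. We have $r=w$, $|\cT|=1$ and $N=B_s=(\ell+1)^K$. Divide \eqref{eq:gen} by $K$ and let $K\to\infty$. Since \eqref{eq:cut} gives $R_1\ge\log(\ell+1)$, we obtain
\begin{align}\label{eq:tradeoff}
UR_2+\frac{w^2R_1}{\lfloor n/w\rfloor}\ \ge\ \log\binom{w+\ell}{\ell}.
\end{align}

Let $\ell=1$, so that the right-hand side is $\log(w+1)$. For $w=\lfloor n^{1/3}\rfloor$, we have $\lfloor n/w\rfloor\ge w^2$, which gives the first bound in \eqref{eq:main}. The second bound is trivial if $R_1>n$. Otherwise, take $w=\lfloor(n/R_1)^{1/3}\rfloor$. Then, $n/w\ge w^2R_1\ge1$, so the fraction in \eqref{eq:tradeoff} is at most $2$, and the second bound follows. For independently masked schemes the fraction is absent, and we take $w=n$.

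The proof of Theorem~\ref{thm:gen} uses reliability only for sets of size $b+w$. It uses privacy only in \eqref{eq:first}, where, for PSU, any one allowed set $S$ can replace $[C]$. Thus, \eqref{eq:tradeoff} with $n=C$ also holds in the second setting of Remark~\ref{rem:exact}.

\subsection{Converse for Theorem~\ref{thm:finite}}
There are at least $\max\{2^m,(K/m)^m\}$ subsets of $[K]$ of size at most $m$. By \eqref{eq:cut},
\begin{align}\label{eq:f0}
L_1\ge0.8\max\{m,\ m\log(K/m)\}.
\end{align}
Now, restrict the inputs to subsets of $[m]$. Every input tuple is then admissible, and $\delta+\log N\le2m$. For a nested plan with $w^3\le C$, \eqref{eq:gen} and \eqref{eq:nested} give
\begin{align}\label{eq:f1}
L_1+L_2\ge H(X_1,\dots,X_w)-wh(\epsilon)-\epsilon\sum_s\log B_s-2m .
\end{align}
We apply this to two windows.

First, let $w=\lfloor\min\{C^{1/3},\epsilon^{-1/2}\}\rfloor$, and use the window of Section~\ref{sec:rates} on $m$ coordinates. Its entropy is $m\log(w+1)$, and we may take $B_s=2^m$. Since $h(\epsilon)\le2\sqrt\epsilon$, we have $wh(\epsilon)\le2$ and $\epsilon wm\le m$. Thus,
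\begin{align}\label{eq:f2}
L_1+L_2\ge\frac m3\log\min\{C,1/\epsilon\}-5m .
\end{align}

Second, let $w=\lfloor\min\{C^{1/3},m\}\rfloor$ and $a=\lfloor m/w\rfloor$, so that $m/2\le aw\le m$. Choose uniformly a chain $X_1\subset\dots\subset X_w=[aw]$ with $|X_j|=aj$. Given $V_s$, the outcome $Z_s$ is uniform on a set whose size does not depend on $V_s$. Hence, we may take
\begin{align}
\sum_s\log B_s=H(X_1,\dots,X_w)=\log\frac{(aw)!}{(a!)^w}\ge a\log w!\ge aw\log\frac we .
\end{align}
For the first inequality, split $[aw]$ into $a$ groups of size $w$, and count the chains that take one new element from every group at every step. By \eqref{eq:f1}, $L_1+L_2\ge0.45\,m\log w-4.3m$. As $w\ge\frac12\min\{C,m\}^{1/3}$,
\begin{align}\label{eq:f3}
L_1+L_2\ge0.15\,m\log\min\{C,m\}-5m .
\end{align}

Finally, $\log\min\{C,m/\epsilon\}\le\log\min\{C,m\}+\log\min\{C,1/\epsilon\}$, and $m=O(L_1)$ by \eqref{eq:f0}. Thus, \eqref{eq:f0}, \eqref{eq:f2} and \eqref{eq:f3} prove the lower bound.

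\subsection{Converse for Theorem~\ref{thm:max}}
Let $w_0=\lfloor(C/2)^{1/3}\rfloor$ and $1\le w\le w_0$. For the maximum, use an empty background. For the median, use $w-1$ background clients with the value $\ell$ in every coordinate. The median of the $2w-1$ inputs is then the maximum of the window. In both cases, \eqref{eq:nested} holds for the cuts and suffixes of a nested plan, and $\lfloor(C-b)/w\rfloor\ge w^2$. The bound \eqref{eq:cut} applies to both rules with $J=(\ell+1)^K$; for the median, take three survivors with the inputs $0$, $\ell$ and $x$.

For part 1, let $w=\min\{\ell,w_0\}$. Starting from $X_{w+1}=\ell$, obtain $X_j$ from $X_{j+1}$ by subtracting an independent uniform bit. Then, $H(Z_s|V_s)=1$ and $B_s=2$. Also, $\delta+\log N\le2\log(\ell+1)\le2.5L_1$. Thus, \eqref{eq:gen} gives
\begin{align}
L_2+2.5L_1\ge w\big(1-\epsilon-h(\epsilon)\big)\ge0.43\,w .
\end{align}

For part 2, let $w=w_0$. The derivation of \eqref{eq:tradeoff} gives
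\begin{align}
R_1+R_2\ge\log\binom{w_0+\ell}{\ell}\ge\ell\log\Big(1+\frac{w_0}{\ell}\Big).
\end{align}
This is $\Omega(\ell\log C)$, because $w_0/\ell=\Omega(C^{1/12})$.

\subsection{Converse for Theorem~\ref{thm:dich}}
Suppose that $\rho_f(C)<\rho$ for all $C$. Fix a test plan on the alphabet $\cA$, and repeat it independently in $K$ coordinates. The background and the suffixes become constant vectors, so $|\cT|\le|\cA|$. The conditional entropies are multiplied by $K$. Since $f$ depends only on the histogram of its inputs, $\log N\le K|\cA|\log(C+1)$. Divide \eqref{eq:gen} by $K$, let $K\to\infty$, and then let $C\to\infty$. The second term on the left vanishes. Hence, every single-coordinate plan satisfies
\begin{align}\label{eq:budget}
\sum_sH(Z_s|V_s)\le\rho<\log(P+1),\qquad\text{where } P=\lfloor2^\rho\rfloor .
\end{align}

Put $p=(P^2)!$. Fix $\alpha,\beta\in\cA$ and a possibly empty tuple $z$. Write $\alpha^t$ for $t$ copies of $\alpha$, and define
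\begin{align}
u(t)=f(z,\alpha^t,\beta^{p-t}),\qquad 0\le t\le p .
\end{align}
We show that $u$ has a period $d\le P$. As in \cite{HW}, we first find a period in the interior, and then reduce a mismatch near the boundary to an OR.

\paragraph{A period in the interior:} Let $T$ be uniform on $\{0,\dots,P\}$. Use the background $z$ and the window $(\alpha^T,\beta^{p-T})$. Put all cuts at $P$, with the suffixes $(\alpha^t,\beta^{p-P-t})$ for $0\le t\le p-P$. The window inputs after the cut are constant. Thus, the sum in \eqref{eq:budget} is the entropy of the word $(u(T+t))_{0\le t\le p-P}$. By \eqref{eq:budget}, two values of $T$ give the same word. Call them $c$ and $c+d$, where $d\ge1$ and $c+d\le P$. Then,
\begin{align}\label{eq:interior}
u(i)=u(i+d)\qquad\text{for } c\le i\le c+p-P .
\end{align}

\paragraph{No mismatch near the boundary:} Suppose that $u(i)\ne u(i+d)$ for some $0\le i<c$, and take the largest such $i$. Since $(P-1)d\le p-P$, the choice of $i$ and \eqref{eq:interior} give $i+Pd\le p$ and
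\begin{align}
u(i)\ne u(i+d)=u(i+2d)=\dots=u(i+Pd).
\end{align}
Use the background $(z,\alpha^i,\beta^{p-i-Pd})$ and the window $(\beta^{Td},\alpha^{(P-T)d})$, with $T$ as before. Use the cuts $Pd,(P-1)d,\dots,d$, and suffixes that consist of $\beta$ only. The outcome at cut $jd$ is $u(i)$ if $T\ge j$, and $u(i+d)$ otherwise. It determines the $j$th block of $d$ window inputs. Hence, each $V_s$ is determined by the earlier outcomes, and the sum in \eqref{eq:budget} is the joint entropy of all outcomes. This equals $H(T)=\log(P+1)$, a contradiction.

Suppose next that $u(i)\ne u(i+d)$ for some $c+p-P<i\le p-d$, and take the smallest such $i$. Then,
\begin{align}
u(i+d)\ne u(i)=u(i-d)=\dots=u(i-(P-1)d),
\end{align}
and the same argument applies with $\alpha$ and $\beta$ exchanged.

\paragraph{The group:} We have shown that $u$ has period $d$ on $\{0,\dots,p\}$. Since $d$ divides $p$,
\begin{align}
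f(z,\alpha^p)=f(z,\beta^p)\qquad\text{for all } z,\alpha,\beta .
\end{align}
Consider two different histograms with the same total that agree modulo $p$. The first exceeds the second by at least $p$ at some letter $\alpha$, and falls short of it by at least $p$ at some letter $\beta$. Replacing $\alpha^p$ by $\beta^p$ brings them closer and does not change $f$. By induction, $f$ has the same value on both. Thus, \eqref{eq:group} holds with $G=\mathbb{Z}_p^{\cA}$, where $\sigma(\alpha)$ is the unit vector at $\alpha$.

\section{General Achievable Schemes}
All our schemes use one standard masking step. Client $i$ maps its input, using the common randomness, to an element $v_i$ of a finite abelian group. With fresh independent uniform masks $a_i$, the messages are
\begin{align}\label{eq:mask}
M_i=v_i+a_i,\qquad Y^S=v_0-\sum_{i\in S}a_i .
\end{align}
The offset $v_0$ depends only on $S$ and the common randomness. For $U=1$, every survivor sends $Y^S$. The view $(M_{[C]},Y^S)$ is equivalent to the pair $(M_{[C]},\,v_0+\sum_{i\in S}v_i)$, whose first component is uniform and independent of the second. Hence, $\delta=0$ whenever the distribution of $v_0+\sum_{i\in S}v_i$ depends on the inputs only through $f(x_S)$.

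\subsection{PSU and Maximum}
The two encodings below are known \cite{FKN,Ishai,WU}. We include them to show that the converses are tight. Let $q$ be a prime, and let $v_0=0$.

\paragraph{Exact encoding:} Let $q>C$, and let $c_1,\dots,c_K$ be independent and uniform on $\mathbb{F}_q\setminus\{0\}$. The $k$th entry of $v_i$ is $c_k$ if $k\in x_i$, and $0$ otherwise. The $k$th entry of the sum is $c_kn_k$, where $n_k<q$ is the number of survivors who hold $k$. These entries are zero outside the union, and they are independent and uniform on $\mathbb{F}_q\setminus\{0\}$ inside it. Thus, the scheme is perfect. It is independently masked with $\Theta=(c_1,\dots,c_K)$. We note that \cite{WU} uses the same multiplier for all $k$. That choice reveals the ratios of the counts modulo $q$, so independent multipliers are used here to satisfy \eqref{eq:priv}.

For general $U$, split $Y^S$ into $\lceil K/U\rceil$ blocks of $U$ symbols, padding with zeros. Regard each block as the coefficients of a polynomial of degree less than $U$. Client $i$ sends the values of these polynomials at the point $i$, so any $U$ answers determine $Y^S$. This achieves $R_1=UR_2=\log q$ and completes the proof of Theorem~\ref{thm:rate}. If $U=1$ and $|S|\le w$, any prime $q>w$ suffices, as claimed in Remark~\ref{rem:exact}.

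\paragraph{Encoding with error:} For every $k\in x_i$, let the $k$th entry of $v_i$ be an independent uniform element of $\mathbb{F}_q$, and let the other entries be $0$. The entries of the sum are zero outside the union, and they are independent and uniform inside it. Thus, $\delta=0$. The server outputs the support of the sum, which is wrong with probability at most $m/q$.

\paragraph{Compression:} In $m$-sparse PSU, the sum has at most $m$ nonzero entries. There are at most $\binom Km q^m$ such vectors. A uniformly random linear map to $\mathbb{F}_q^s$ identifies two given distinct vectors with probability $q^{-s}$. By the union bound, some linear map is injective on these vectors and satisfies
\begin{align}
s\log q\le2\log\binom Km+(2m+1)\log q .
\end{align}
The clients apply this fixed map before masking. If $C\le m/\epsilon$, we use the exact encoding with $C<q\le2C$. Otherwise, we use the encoding with error with $m/\epsilon\le q\le2\lceil m/\epsilon\rceil$. This completes the proof of Theorem~\ref{thm:finite}.

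\paragraph{Maximum:} Represent $x\in\{0,\dots,\ell\}$ by the set $\{1,\dots,x\}$. The union and the maximum then determine each other. The exact encoding gives a perfect scheme with $R_1=R_2=\ell\log q$, where $C<q\le2C$. For a single coordinate, use instead the encoding with error with $q=11$. The server outputs the largest position with a nonzero entry, or $0$ if there is none. This is wrong with probability at most $1/11$, which completes the proof of Theorem~\ref{thm:max}.

\subsection{Functions of a Group Sum}
Suppose that \eqref{eq:group} holds. We must reveal $F_n(s)$, where $n=|S|$ and $s=\sum_{i\in S}\sigma(x_i)$, without revealing $s$. Without drop-outs, such functions are known to have private protocols with messages of bounded length \cite{FKN,BGI}. To use \eqref{eq:mask}, we need a randomized encoding \cite{IK} that is affine in $s$ and whose linear part does not depend on $n$.

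If $G$ is trivial, nothing needs to be sent. Otherwise, write $G=\mathbb{Z}_{q_1}\times\dots\times\mathbb{Z}_{q_t}$, where $q_l$ is a power of a prime $p_l$. Represent the values of $F_n$ by strings of $\lambda=\lceil\log|G|\rceil$ bits. The common randomness contains:
\begin{itemize}
\item a uniform shift $\tau\in G$;
\item independent uniform multipliers $c_{a,l,\nu}\in\mathbb{Z}_{q_l}$, for $a\in G$, $l\in[t]$ and $\nu\in[\lambda]$;
\item for each $n\le C$ and $a\in G$, fresh strings $y_{a,1},\dots,y_{a,t}\in\{0,1\}^\lambda$ that are uniform subject to $y_{a,1}\oplus\dots\oplus y_{a,t}=F_n(a-\tau)$.
\end{itemize}
Using the strings for $n=|S|$, define
\begin{align}
\mathrm{Enc}(s)=\Big(s+\tau,\ \Big((s_l+\tau_l-a_l)\,c_{a,l,\nu}+\frac{q_l}{p_l}\,y_{a,l,\nu}\Big)_{a,l,\nu}\Big)\in G^{1+\lambda|G|}.
\end{align}
The map $\Phi(s)=\mathrm{Enc}(s)-\mathrm{Enc}(0)$ is a homomorphism that does not depend on $n$. We apply \eqref{eq:mask} with $v_i=\Phi(\sigma(x_i))$ and $v_0=\mathrm{Enc}(0)$. The server obtains $\mathrm{Enc}(s)$.

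\paragraph{Reliability:} The server reads $a^*=s+\tau$. The entries with $a=a^*$ equal $(q_l/p_l)\,y_{a^*,l,\nu}$. They give all shares of $F_n(a^*-\tau)=F_n(s)$.

\paragraph{Privacy:} The element $a^*$ is uniform. Given $a^*$, the blocks of entries for different $a$ are independent, and the block for $a^*$ is a uniform sharing of $F_n(s)$. Let $a\ne a^*$. For every $l$ with $a_l\ne a^*_l$, the product $(a^*_l-a_l)c_{a,l,\nu}$ is uniform on the nonzero subgroup of $\mathbb{Z}_{q_l}$ generated by $a^*_l-a_l$. Every nonzero subgroup contains $q_l/p_l$. Thus, these entries are uniform on that subgroup and independent of the shares. At least one such $l$ exists, so the shares at the remaining indices are jointly uniform. Hence, the distribution of $\mathrm{Enc}(s)$ depends on $s$ only through $F_n(s)$.

\paragraph{Communication cost:} Applying the scheme independently in each coordinate gives $R_1=R_2=(1+\lambda|G|)\log|G|$ for every $C$. This completes the proof of Theorem~\ref{thm:dich}.

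\section{Conclusion and Discussion}
We determined the order of the communication cost of two-round PSU with unrestricted drop-outs. The logarithmic cost per element of counting in a large field, as in \cite{WU}, cannot be avoided by nonlinear coding, block coding or additional common randomness. It is the price of the information that a union erases. Among symmetric rules on finite alphabets, bounded rates are possible in this model exactly for functions of a group sum.

Several questions remain open. 1) For general schemes, the leading constant of $R_1+R_2$ under unrestricted drop-outs lies between $1/3$ and $2$. We obtained the exact second-round rate only in the two cases of Remark~\ref{rem:exact}. 2) We bounded $R_1+UR_2$, and not $R_1$ alone. When $U$ is proportional to $C$, our results bound the total second-round traffic, but they do not give a growing cost per client. 3) In particular, we do not know whether the single-instance bound of \cite{BCPP} can be amortized when no client drops out. 4) The optimal rates with colluding clients, or with additional rounds and several non-colluding helpers, need further study.

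\begin{thebibliography}{99}

\bibitem{SecAgg}
K.~Bonawitz, V.~Ivanov, et~al.
\newblock Practical secure aggregation for privacy-preserving machine learning.
\newblock In {\em ACM CCS}, pages 1175--1191, 2017.

\bibitem{ZS}
Y.~Zhao and H.~Sun.
\newblock Information theoretic secure aggregation with user dropouts.
\newblock {\em IEEE Trans. on Info. Theory}, 68(11):7471--7484, 2022.

\bibitem{ZWC}
J.~Zhu, K.~Wan, and G.~Caire.
\newblock Fundamental limits of information-theoretic secure aggregation with user dropouts in federated learning.
\newblock Available at arXiv:2610.25743.

\bibitem{YZWT}
L.~Yi, J.~Zhu, K.~Wan, and X.~Tang.
\newblock The capacity of information-theoretic secure aggregation in federated learning.
\newblock Available at arXiv:2606.07277.

\bibitem{FSL}
C.~Niu, F.~Wu, S.~Tang, L.~Hua, R.~Jia, C.~Lv, Z.~Wu, and G.~Chen.
\newblock Billion-scale federated learning on mobile clients: A submodel design with tunable privacy.
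\newblock In {\em ACM MobiCom}, 2020.

\bibitem{WU}
Z.~Wang and S.~Ulukus.
\newblock Private federated submodel learning via private set union.
\newblock Available at arXiv:2301.07686.

\bibitem{FKN}
U.~Feige, J.~Kilian, and M.~Naor.
\newblock A minimal model for secure computation.
\newblock In {\em ACM STOC}, pages 554--563, 1994.

\bibitem{DPP}
D.~Data, V.~M. Prabhakaran, and M.~M. Prabhakaran.
\newblock Communication and randomness lower bounds for secure computation.
\newblock {\em IEEE Trans. on Info. Theory}, 62(7):3901--3929, 2016.

\bibitem{HW}
J.~Holmgren and K.~Wu.
\newblock Improved lower bounds for decomposable randomized encoding.
\newblock Available at arXiv:2609.18020.

\bibitem{BCPP}
M.~Ball, P.~Crawford-Kahrl, V.~Podolskii, and M.~Prior.
\newblock On the complexity of symmetric Boolean functions in multiparty private simultaneous messages.
\newblock Available at arXiv:2610.21216.

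\bibitem{ANTV}
A.~Ambainis, A.~Nayak, A.~Ta-Shma, and U.~Vazirani.
\newblock Dense quantum coding and quantum finite automata.
\newblock {\em Journal of the ACM}, 49(4):496--511, 2002.

\bibitem{BHILM}
M.~Ball, J.~Holmgren, Y.~Ishai, T.~Liu, and T.~Malkin.
\newblock On the complexity of decomposable randomized encodings, or: How friendly can a garbling-friendly PRF be?
\newblock In {\em ITCS}, 2020.

\bibitem{BJKS}
Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar.
\newblock An information statistics approach to data stream and communication complexity.
\newblock {\em Journal of Computer and System Sciences}, 68(4):702--732, 2004.

\bibitem{Ishai}
Y.~Ishai.
\newblock Randomization techniques for secure computation.
\newblock In {\em Secure Multi-Party Computation}. IOS Press, 2013.

\bibitem{BGI}
A.~Beimel, A.~Gabizon, Y.~Ishai, E.~Kushilevitz, S.~Meldgaard, and A.~Paskin-Cherniavsky.
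\newblock Non-interactive secure multiparty computation.
\newblock In {\em CRYPTO}, 2014.

\bibitem{IK}
Y.~Ishai and E.~Kushilevitz.
\newblock Randomizing polynomials: A new representation with applications to round-efficient secure computation.
\newblock In {\em IEEE FOCS}, pages 294--304, 2000.

\end{thebibliography}

\end{document}
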